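# Best-possible probability bounds for neural networks are undecidable with two inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a neural network are described by probability boxes (p-boxes), one would like to know the best-possible bounds on the probability of an output property. Existing verifiers enclose or estimate these bounds. For a sum of two variables, they have been known exactly since the solution of a problem of Kolmogorov.

We prove that for ReLU networks with two inputs and one hidden layer, no algorithm can compare the best-possible upper bound with a threshold. Under unknown dependence this holds for two uniform inputs: it is undecidable whether a finite union of rational line segments supports a copula. Consequently, optimal transport on the unit interval with a continuous piecewise linear cost is undecidable. Under independence the result holds for the p-box enclosing the Gaussians with an uncertain mean, and computing a prescribed number of digits is NEXP-hard. We also show that additive approximation remains possible in both settings. For independent inputs, polynomially many sampled intervals suffice, with no Lipschitz constant and no parametric assumption.

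**Keywords:** Probability boxes · Neural network verification · Copulas · Undecidability.

## 1 Introduction

Deterministic verification asks whether a neural network can produce an unsafe output on a given set of inputs. For ReLU networks this question is NP-complete [16,20], so incomplete methods can in principle be measured against a complete one. Probabilistic verification asks how likely an unsafe output is. For independent uniform inputs this is a volume computation, and complete methods again exist.

In practice, the input distribution is only partly known. A p-box [10] describes an input by two bounds on its cumulative distribution function (CDF). Goubault and Putot [14] propagate p-boxes through networks and obtain sound probability bounds, and [18] extends this to imprecise dependence. Chwiałkowski, Goubault and Putot [8] ask how conservative such bounds are. They estimate the true bounds for independent inputs by sampling from coverings of the p-boxes. Their cost is exponential, and their probability estimates carry no guarantee. These works leave open whether a complete method exists.

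The question is older than its application to networks. Kolmogorov asked for the best-possible bounds on the distribution of a sum of two variables with given marginals. The solution [17,19,11] extends to monotone binary operations and is the basis of p-box arithmetic [26]. For general events there are a duality theorem [22] and approximations by finite linear programs [5,15]. The upper bound is studied as a set function in [9]. The hardness results we know of are NP-hardness for a growing number of marginals [2] and #P-hardness for marginals of growing dimension [24].

In this work we show that no complete method exists, already for two scalar inputs and one hidden layer. For such networks, deterministic verification and the volume computation above both take polynomial time. Theorem 1 treats two uniform inputs with unknown dependence. Theorem 2 treats independent inputs in the p-box of the toy example of [8], read non-parametrically as in [14].

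The main difficulty lies in Theorem 1. A coupling of two uniform variables is a flow on a line, it ignores null sets, and the couplings form a convex set. We therefore cannot store a computation in one exact real number, or make the coupling guess a tiling. Instead, the flow evaluates a recurrence across scales. This recurrence starts infinitely many competing copies of a Turing machine, and we arrange that some copies receive arbitrarily much space and time.

Several ingredients have precedents. Geometrically decreasing capacities let a finite flow evaluate a circuit in [13]. On a logarithmic scale, our recurrences are Boolean delay equations [12]. Two multiplicatively independent bases are a source of undecidability in [25]. Our cellular automaton combines ballistic annihilation [3] with computation in merging segments, as in [7].

Additionally, we show that undecidability is confined to zero tolerance. Theorem 3 replaces the coverings of [8] by one optimisation problem of polynomial size. It adapts the subsampling method for free games and dense constraint problems [1,6] to real-valued inputs. Theorem 4 gives an explicit convergence rate for grids under unknown dependence.

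### 1.1 Notation

- $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $(a)_+=\max(a,0)$. Vector inequalities are coordinatewise.
- $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ is the quantile function of a CDF $F$.
- Step functions have finitely many pieces and are right-continuous.

## 2 Problem Statement

We consider a feedforward ReLU network $f$ with $n$ inputs and a property $A\mathbf y\le v$, all with rational coefficients. We write

$$S=\{\mathbf x:Af(\mathbf x)\le v\}.$$

Input $i$ is described by a p-box $\mathcal X_i=[\underline F_i,\overline F_i]$, the set of all CDFs between $\underline F_i$ and $\overline F_i$.

**Definition 1 (Best-possible bounds).** *Under* unknown dependence*, a random vector $\mathbf X$ is admissible if the CDF of each $X_i$ lies in $\mathcal X_i$. Under* independence*, its coordinates must also be independent. In either model,*

$$lb=\inf\mathbb P(\mathbf X\in S),\qquad ub=\sup\mathbb P(\mathbf X\in S),$$

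*where $\mathbf X$ ranges over the admissible vectors.*

We study the following problems, for rational $\theta$ and $\varepsilon>0$:

**P1** Decide whether $ub\ge\theta$.

**P2** Decide whether $ub\le\theta$.

**P3** Compute $ub$ within additive error $\varepsilon$.

If $\theta$ is the output of a sound verifier, **P1** asks whether this output is tight. If $S$ is the unsafe set, **P2** asks whether the network meets a prescribed risk level.

## 3 Preliminaries

**Definition 2 (Focal intervals).** *The focal intervals of $[\underline F,\overline F]$ are $I(u)=[\overline F^{-1}(u),\underline F^{-1}(u)]$ for $0<u<1$.*

A distribution belongs to the p-box exactly when it is the law of a variable $X$ with $X\in I(U)$ almost surely, for a uniform $U$. In one direction we take $X=F^{-1}(U)$. In the other we compare $X$ with the endpoints of $I(U)$.

We denote by $\mathcal G_\sigma$ the smallest p-box containing the Gaussians with mean in $[0,1]$ and standard deviation $\sigma$. It consists of the laws of variables satisfying $Z\le X\le Z+1$, where $Z$ is a centred Gaussian with standard deviation $\sigma$.

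**Definition 3 (Copula).** *A copula is a probability measure on $[0,1]^n$ with uniform marginals.*

Copulas form a weakly compact set, so the largest mass they can give to a closed set is attained.

The next lemma lets us construct sets instead of networks. All lemmas are proved in Appendix A.

**Lemma 1 (One hidden layer).** *Given a finite union $S$ of closed rational polyhedra, one can construct a ReLU network $f$ with one hidden layer such that $S=\{\mathbf x:f(\mathbf x)\le0\}$. This takes polynomial time if the complement of $S$ is given as a union of open polyhedra.*

**One input.** For $n=1$, $ub$ is the length of $\{u:I(u)\cap S\ne\emptyset\}$. This is a computable rational number for rational piecewise linear p-boxes. For $\mathcal G_\sigma$, it equals 1 exactly when the complement of $S$ contains no interval longer than 1. The number of inputs in our results is therefore minimal.

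## 4 Main theoretical result

**Theorem 1.** *Given a finite union $S\subset[0,1]^2$ of closed line segments with rational endpoints, the following questions are undecidable:*

*(a) whether some copula gives $S$ mass 1;*

*(b) for any fixed rational $\theta\in(0,1)$, whether every copula gives $S$ mass at most $\theta$.*

*Hence **P1** and **P2** are undecidable under unknown dependence, for networks with one hidden layer and two uniform inputs.*

The proof goes through an intermediate model of computation.

**Definition 4 (Scaling recurrence).** *A scaling recurrence consists of:*

- *a set $Q$ of $q\ge2$ states, a subset $Q_h$ of halting states, and a map $\Phi:Q^m\to Q$;*
- *rationals $\kappa_1,\dots,\kappa_m\ge2q^m$ and $x_0>0$, with $\kappa_jx_0\le1$ for all $j$;*
- *a step function $g:[x_0,1)\to Q\setminus Q_h$ with rational breakpoints.*

*Its solution is the extension of $g$ to $(0,1)$ given by*

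$$g(x)=\Phi\big(g(\kappa_1x),\dots,g(\kappa_mx)\big),\qquad 0<x<x_0.$$

*The recurrence* halts *if its solution takes a value in $Q_h$.*

Since $\kappa_j\ge2$, induction on $r$ shows that the solution is a uniquely defined step function on each $[2^{-r}x_0,1)$. A halting value is therefore taken on a whole interval.

**Lemma 2 (Universality).** *From a Turing machine one can construct a scaling recurrence that halts if and only if the machine halts on the blank tape.*

We now prove Theorem 1.

*Proof.* Fix a scaling recurrence. We build two finite measures of equal mass, on a left and a right space, and a set of allowed pairs. Each space is a finite disjoint union of intervals with a positive, rational, piecewise constant density. The allowed pairs lie on finitely many graphs of rational linear maps.

We then map each space onto $[0,1]$ by its normalised cumulative mass. Couplings become copulas, and the allowed pairs become a finite union of rational segments, up to finitely many points. These points are null for every copula. It therefore suffices to reason about the two measures.

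**Facts and rules.** A *fact* is a pair $(a,x)\in Q\times(0,1)$, and it is *true* if $a=g(x)$. The right space consists of all facts, with density 1, except that the true facts with $x\ge x_0$ are removed. This uses only the given initial values of $g$.

A *rule* is a pair $(\mathbf a,x)\in Q^m\times(0,x_0)$. Its *premises* are the facts $(a_j,\kappa_jx)$ for $j\in[m]$, and its *conclusion* is $(\Phi(\mathbf a),x)$. A rule is *true* if all its premises are true. At each position $x<x_0$ exactly one rule is true, and its conclusion is the true fact at $x$.

**Construction for (a).** Put

$$d(x)=\sum_{j=1}^m\frac{(q-1)q^{m-j}}{\kappa_j}\,\mathbf 1\{x<\kappa_jx_0\}.$$

The numerators add up to $q^m-1$, so $0\le d<1$. The left space consists of all rules, with density 1, and a *filler* interval $(0,1)$, with density $q-1-d(x)$. Its mass is

$$q^mx_0+(q-1)-(q^m-1)x_0=q-1+x_0,$$

which is also the mass of the right space. The following pairs are allowed, whenever the fact involved has not been removed:

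1. a rule and any of its premises;
2. a rule and its conclusion, unless the state of that conclusion is in $Q_h$;
3. the filler point $x$ and any fact at position $x$.

Suppose that the recurrence does not halt. Send each true rule to its conclusion. This fills the true facts exactly. Send each false rule to its first false premise, which is available because false facts are never removed.

At a position $x<x_0$, exactly $(q-1)q^{m-j}$ rules have their first false premise at index $j$, whatever the values of $g$. Each contributes density $1/\kappa_j$ at position $\kappa_jx$. So the $q-1$ false facts at any position $x$ receive total density $d(x)<1$. Their remaining densities are nonnegative and add up to $q-1-d(x)$. Splitting the filler accordingly gives a coupling concentrated on allowed pairs.

Suppose now that the recurrence halts. Choose $0<\delta<\delta'\le\min(2\delta,x_0)$ such that $g$ takes halting values on $[\delta,\delta')$. Let $T$ be the set of true rules with positions in $[\delta,x_0)$. It has mass $x_0-\delta$.

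Every allowed partner of a rule in $T$ is a true fact, so its position is below $x_0$. A premise has position at least $2\delta$, and an allowed conclusion has position at least $\delta'$. The partners of $T$ thus have mass at most $x_0-\delta'$. Every coupling therefore puts mass at least $\delta'-\delta$ on forbidden pairs. With Lemma 2, this proves (a).

**Construction for (b).** Keep the facts and the rules, drop the filler, and allow each rule to pair with its premises and with its conclusion, halting or not. For $0<x<x_0$, add the following, all with density 1:

- on the right, a fact $(\mathrm{ok},x)$, which is true if $g(\kappa_1x)\notin Q_h$;
- on the left, for each $a\notin Q_h$, a rule with the single premise $(a,\kappa_1x)$ and the conclusion $(\mathrm{ok},x)$;
- on the left, a *probe*, whose only allowed partner is $(\mathrm{ok},x)$.

Equalise the two masses by adding an interval with no allowed partner to the lighter side. Each true fact in the right space is still the conclusion of exactly one true rule. So the true facts and the true rules have equal mass. Let $r$ be the mass of all rules.

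If the recurrence does not halt, every fact $(\mathrm{ok},x)$ is true. Each allowed pair then contains a false rule or a true fact. Hence no coupling puts mass greater than $r$ on allowed pairs.

If it halts, send the true rules to their conclusions and the false rules to their first false premises. A false fact receives density at most $(q^m+q)/\min_j\kappa_j\le1$, so all the rules fit. The false facts $(\mathrm{ok},x)$ have positive mass and have received nothing, so we send their probes to them. Coupling the two remainders arbitrarily, we obtain mass greater than $r$ on allowed pairs.

After normalisation, we have a union of segments $S'$ and a rational $\theta'\in[0,1]$ such that $ub(S')\le\theta'$ exactly when the recurrence does not halt. Put $\alpha=\min(\theta,1-\theta)$ and $\beta=\theta-\alpha\theta'$. Let $S$ be the union of $\alpha S'$ and the diagonal of $[\alpha,\alpha+\beta]^2$. Every partial coupling extends to a coupling, so $ub(S)=\alpha\,ub(S')+\beta$. This proves (b). The statement about networks follows from Lemma 1. □

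**Corollary 1.**

1. *It is undecidable whether the optimal transport cost between two uniform laws on $[0,1]$ is zero, for a nonnegative, continuous, rational piecewise linear cost.*
2. *In the setting of Theorem 1, no algorithm approximates $1-ub$ within a multiplicative factor.*
3. *In the same setting, fix any algorithm that always returns a rational in $[ub,1]$. It is undecidable whether its output on a given network equals $ub$.*

*Proof.* For the first claim, take the cost $\max(0,f_1,f_2,\dots)$, where the $f_j$ are the outputs of the network of Lemma 1. This cost vanishes exactly on $S$, and the minimum over copulas is attained. An algorithm contradicting either of the other claims would decide whether $ub=1$. □

## 5 Independent inputs

Under independence there is no coupling to choose, but the marginals can vary inside their p-boxes. This is enough to encode a computation.

**Theorem 2.** *Consider networks with one hidden layer and two independent inputs.*

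*(a) If both p-boxes are $\mathcal G_1$, it is undecidable whether $ub=1$.*

*(b) If both p-boxes are $\mathcal G_\sigma$, with $\sigma$ and $\varepsilon$ given in binary, **P3** is NEXP-hard.*

**Definition 5 (Colouring system).** *A colouring system has a list of colours $[q]$ and finitely many links $(k,j,J,R)$. Here $k\in\{1,2,3\}$, $j\in\mathbb N$, $J$ is a possibly unbounded interval of $\mathbb N$, and $R\subseteq[q]^2$. Integers are written in binary. A colouring $c$ of $D\subseteq\mathbb N$ is* valid *if, for every link,*

$$(c(i),c(ki+j))\in R\qquad\text{whenever } i\in J \text{ and } i,\ ki+j\in D.$$

**Lemma 3 (Encoding colourings).** *From a colouring system one can construct, in polynomial time, a network with two inputs and one hidden layer such that, for independent inputs in any $\mathcal G_\sigma$:*

1. *if $\mathbb N$ has a valid colouring, then $ub=1$;*
2. *if $\{0,\dots,N\}$ has no valid colouring, then $ub\le1-p^2/(2N+2)^2$, where, with $Z$ as in Section 3,*
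$$p=\min_{-9\le a\le10N+1}\mathbb P(a\le9Z\le a+1/2)>0.$$

*Proof (of Theorem 2).* It is undecidable whether a finite set of Wang tiles tiles the plane [4]. Take the tiles as colours. For $i\ge1$, require horizontal compatibility between $i$ and $2i$, and vertical compatibility between $i$ and $3i$.

Given a tiling, colour $2^a3^br$, where $r$ is coprime to 6, by the tile at $(a,b)$. This colouring is valid, so $ub=1$. If there is no tiling, then by compactness some $t\times t$ square cannot be tiled. In that case $\{0,\dots,6^t\}$ has no valid colouring, so $ub<1$. This proves (a).

For (b), take the Cook–Levin tableau of a nondeterministic exponential-time machine, with $2^b$ rows of length $2^b$ delimited by end markers. Concatenate the rows, and let the colour of $i$ be the triple of symbols starting at $i$. The link $i\mapsto i+1$ checks overlaps, and the link $i\mapsto i+2^b$ checks the $2\times3$ windows. Polynomially many links $i\mapsto i$ fix the input, the range of initial blanks, and an accepting state at a prescribed cell. All links are restricted to the tableau.

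With $N=\sigma=4^b$ we have $p=\Omega(1/N)$. So $ub=1$ if the machine accepts, and $ub\le1-\Omega(N^{-4})$ otherwise. This gap has polynomially many bits. □

In particular, unless EXP = NEXP, no choice of coverings solves **P3** in time polynomial in the instance size and $1/\varepsilon$, even for these networks.

## 6 Practical considerations

The gaps in the undecidable instances can be extremely small. This section shows that a positive tolerance restores computability.

### 6.1 Sampling from independent p-boxes

Algorithm 1 samples focal intervals and then optimises one point in each. All input vectors that use an interval share its point, which is how the algorithm reflects independence.

**Algorithm 1: Sampling focal intervals**

**Input:** p-boxes with focal intervals $I_1,\dots,I_n$, a set $S$, and integers $k,s$.

1. Draw independent uniform $u_{ij}\in(0,1)$ for $i\in[n]$ and $j\in[k]$.
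2. Draw independent uniform $\tau^1,\dots,\tau^s\in[k]^n$.
3. Return
$$\max_{x_{ij}\in I_i(u_{ij})}\ \frac1s\sum_{r=1}^s\mathbf 1_S\big(x_{1,\tau^r_1},\dots,x_{n,\tau^r_n}\big).$$

Let $H$ be the number of ReLUs plus the number of rows of $A$. The notation $\tilde O$ hides logarithmic factors in $n$, $H$, $1/\varepsilon$ and $1/\delta$.

**Theorem 3.** *There are $k=\tilde O(n^5H^2/\varepsilon^4)$ and $s=\tilde O(nkH/\varepsilon^2)$ such that, for arbitrary p-boxes under independence, Algorithm 1 returns $ub$ within $\varepsilon$ with probability at least $1-\delta$. On the complement of $S$, it returns $1-lb$ with the same guarantee.*

**Corollary 2.** *Suppose that the bounding CDFs are Gaussian or piecewise linear, with rational parameters. Under independence, **P3** can be solved in randomised time polynomial in the instance size and $1/\varepsilon$, given an oracle for deterministic ReLU verification.*

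Conversely, **P3** contains deterministic verification, because every interval is a p-box.

### 6.2 Grids under unknown dependence

Consider uniform inputs and a union $S=P_1\cup\dots\cup P_M$ of convex polytopes in $[0,1]^n$. A polytope on which some coordinate is constant is null for every copula, so we discard it. Choose an integer $b\ge1$ such that $M<2^b$ and every coordinate varies by at least $2^{-b}$ on every $P_j$.

Divide $[0,1]^n$ into cubes of side $2^{-L}$. Let $v_L$ be the largest mass that a distribution on the cubes, with uniform marginals, gives to the cubes whose closure meets $S$. This is a finite linear program of the kind used in [5].

**Theorem 4.** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$, we have $ub\le v_L\le ub+\varepsilon$ whenever*

$$L\ge Cn^3b\,\big(b+\log(n/\varepsilon)\big)/\varepsilon^2.$$

The proof is in Appendix B. It follows that a negative answer to either question of Theorem 1 is eventually detected. Both questions are therefore exactly as hard as non-halting.

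## 7 Future work

1. *Sums of three variables.* Is it decidable whether three rational histograms have a coupling with constant sum? Our construction needs segments of several slopes, which this event does not directly provide.
2. *Restricted slopes.* We use both 2 and 3 as bases. Is the copula problem decidable when all slopes are powers of one integer?
3. *Remaining cases under independence.* Theorem 2 does not settle **P2**. It also does not cover the parametric p-boxes of [8], which admit only members of a given family.
4. *Cost of approximation.* We have not optimised the exponents in Theorem 3, and we do not know whether two inputs require the exponentially fine grid of Theorem 4.

## 8 Conclusions

The exact solution of Kolmogorov's problem has no algorithmic extension from sums to piecewise linear functions of two variables. Hence there is no complete verifier for ReLU networks with p-box inputs, whether the inputs are independent or their dependence is unknown. The tightness of a sound bound cannot be decided either. Conservatism can still be measured to any positive tolerance, and under independence this reduces to deterministic verification of polynomial size.

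## A Proofs of theorems

*Proof (of Lemma 1).* By distributivity, the complement of $S$ is a finite union of sets $\{a_1>0,\dots,a_r>0\}$ with affine $a_i$. For each of these sets, add the outputs

$$f_j=(a_j)_+-(-a_j)_+-\sum_{i\ne j}(a_j-a_i)_+,\qquad j\in[r].$$

We have $f_j\le\min_ia_i$, with equality when $a_j$ is minimal. So some $f_j$ is positive exactly on that set. □

*Proof (of Lemma 2).* We may assume that the machine has a one-way infinite tape, never moves left from its first cell, and runs for at least two steps.

**Step 1: a cellular automaton.** A cell of $\mathbb Z$ holds either an *eraser*, or a tape symbol together with an optional head state and an optional *wall* mark. Walls and erasers are called *particles*. Initially all tape symbols are blank, each wall carries a head in the starting state, and there are no other heads. One time step has two phases:

1. Each head that has not halted performs one transition. If the transition would move it right onto a particle, it waits instead.
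2. Each eraser moves one cell left, overwriting that cell and leaving a blank behind. If it enters a wall, both disappear and the cell becomes blank.

This is a cellular automaton of radius 2. We define it arbitrarily on neighbourhoods that never arise.

The *segment* of a wall runs from the wall up to the next particle on its right, excluding that particle. The following invariant holds:

- Each segment shows an initial part of a configuration from the run of the machine.
- Unless the segment ends at an eraser, the omitted part is blank and has no head.
- Outside segments, every cell is blank or an eraser.

Phase 1 preserves the invariant because heads stay in their segments. In phase 2, a segment that ends at an eraser shrinks, and it keeps doing so until its wall disappears. Any other segment changes only when the wall that ends it disappears, and it then grows by blank cells. In particular, a halted head can appear only if the machine halts.

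Read walls as opening brackets and erasers as closing brackets. Two particles annihilate exactly when they are matching brackets in the initial configuration. This depends only on the interval of cells that they span.

**Step 2: initial configurations.** Define a bijection $\rho$ of $[1,2)$ by

$$\rho(z)=\begin{cases}3z/2&\text{if }z<4/3,\\ 3z/4&\text{otherwise.}\end{cases}$$

In the coordinate $\log_2z$, this is the rotation of the circle by the irrational angle $\log_23$. The arcs

$$W=[1,11/10),\qquad E=[5/4,11/8)$$

are disjoint and have the same length in this coordinate. Let $c^z$ be the initial configuration whose cell $i$ is a wall if $\rho^i(z)\in W$, an eraser if $\rho^i(z)\in E$, and blank otherwise.

The *charge* of an interval of cells is its number of walls minus its number of erasers. By Weyl's equidistribution theorem, an interval of length $N$ in $c^z$ has charge $o(N)$, uniformly in $z$. Also, a condition on finitely many cells of $c^z$ defines a finite union of half-open arcs of $z$. If it is satisfied at all, it is satisfied on an arc, and hence with positive frequency along every orbit.

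**Step 3: some wall survives.** Suppose that for some $t\ge1$, every wall of every $c^z$ is matched within distance $t$. Walls and erasers have the same frequency, so unmatched erasers have frequency zero. Being an unmatched eraser is now a condition on $t+1$ cells, so there are none.

The charge of $[-2t,2t]$ is then the number of matched pairs crossing its right end minus the number crossing its left end. These numbers depend only on the cells $i$ with $t<|i|\le3t$. Hence the cells with $0<|i|\le3t$ determine the charge of cell 0.

For $i\ne0$, however, $\rho^i(1)$ has the form $2^a3^i$ and is not an endpoint of $W$ or $E$. So for $z$ slightly below 2, the configurations $c^z$ and $c^1$ agree on $0<|i|\le3t$. Cell 0 is blank in the first and a wall in the second, a contradiction.

Thus walls are unmatched over arbitrarily long distances. By shifting and compactness, there is an initial configuration $c$ with an unmatched wall at 0, each finite window of which occurs in some $c^z$.

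**Step 4: a surviving wall has enough room.** Suppose that the machine halts after $\tau$ steps. Between consecutive unmatched walls of $c$, all particles are matched with each other. So if the $r$-th unmatched wall counted from 0 is at position $i_r$, the interval $[0,i_r]$ has charge $r$. By Step 2, either there are finitely many such walls, or $r=o(i_r)$. In both cases, some unmatched wall has no other unmatched wall in the next $\tau+1$ cells.

The segment of this wall never ends at an eraser, since that eraser would destroy it. After finitely many steps, the walls in the next $\tau+1$ cells have disappeared. From then on its head never waits, and so it halts.

This event depends on a finite window of $c$. Write $c^z_t$ for the configuration obtained from $c^z$ after $t$ steps. After a shift, we conclude that the machine halts if and only if $c^z_t(0)$ carries a halted head for some $z$ and $t$.

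**Step 5: time as scale.** Let $\beta(z)=(\rho^i(z)/z)_{|i|\le2}$. This is a step function with rational breakpoints. Its entries lie in a finite set $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ of rationals in $(1/2,2)$, with $\lambda_1=1$.

Let $Q$ be the set of pairs consisting of a cell state and a value of $\beta$. Let $Q_h$ consist of the pairs whose cell state carries a halted head. Choose an integer $p\ge2$ with $2^{p-1}\ge2|Q|^m$, and put

$$\kappa_j=2^p\lambda_j,\qquad x_0=2^{-p-1}.$$

Each $x\in(0,1)$ is uniquely $2^{-e}z$ with an integer $e\ge1$ and $z\in[1,2)$. Define

$$g(x)=\big(c^z_{\lfloor e/p\rfloor}(0),\ \beta(z)\big).$$

On $[x_0,1)$ we have $\lfloor e/p\rfloor\le1$. There, $g$ is a computable step function with rational breakpoints and no halting value.

Now let $x<x_0$ and $t=\lfloor e/p\rfloor$. The value $g(\kappa_1x)$ contains $\beta(z)$. For each $|i|\le2$, this identifies the index $j$ with $\lambda_j=\rho^i(z)/z$. Then $\kappa_jx=2^{-(e-p)}\rho^i(z)$, so the first component of $g(\kappa_jx)$ is $c^z_{t-1}(i)$. These five states determine $c^z_t(0)$.

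We have described a computable map $\Phi$ for which $g$ solves the recurrence. By Step 4, the recurrence halts exactly when the machine does. □

*Proof (of Lemma 3).* Multiply both inputs by 9, so that their focal intervals are $[9Z,9Z+9]$. Add to the system the link $(1,0,\mathbb N,=)$, which does not change validity. For $c\in[q]$, put

$$e_1(c)=\frac{c}{300q^2},\qquad e_2(c)=\frac{3qc}{300q^2}.$$

For each $k\le3$, the number $e_2(c')-ke_1(c)$ determines $(c,c')$ and has absolute value at most $1/100$.

Call $10i$ the *tick* of index $i\in\mathbb Z$. Let $L_1$ consist of the ticks and the *marks* $10i+1+e_1(c)$. Let $L_2$ consist of the ticks and the marks $10i+4+e_2(c)$. Define $S$ by the following conditions on $(x,y)$:

1. If $|x|<10$, then $x\in L_1$.
2. If $|y-x|<30$, then $y-x\in L_2-L_1$.
3. For each link $(k,j,[i_1,i_2],R)$, put $w=y-kx-(10j+4-k)$. If $10i_1<x<10i_2+5$ and $|w|<1/2$, then $w=e_2(c')-ke_1(c)$ for some $(c,c')\in R$.

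The complement of $S$ is a union of polynomially many open polyhedra, so Lemma 1 applies. Below, "near" means within $1/10$ modulo 10.

**From a colouring to distributions.** Extend a valid colouring arbitrarily to $\mathbb Z$. Let $C_1\subset L_1$ and $C_2\subset L_2$ contain all ticks and, for each $i$, the mark of colour $c(i)$. Their gaps are at most 9. Choosing the least point of $C_1$ or $C_2$ in each focal interval therefore gives admissible marginals.

Conditions 1 and 2 hold on $C_1\times C_2$. According to the types of $x$ and $y$, the number $y-kx$ is near $0$, $4$, $-k$ or $4-k$, and these residues are distinct. So $|w|<1/2$ forces $x$ and $y$ to be marks, with indices $i$ and $ki+j$. Condition 3 then follows from validity. Hence $ub=1$.

**From distributions to a colouring.** Suppose that admissible inputs leave $S$ with probability less than $p^2/(2N+2)^2$. For $0\le i\le N$, draw independent points $x_i,x_i'$ from the first marginal and $y_i,y_i'$ from the second, conditioned on the windows

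$$x_i\in10i+[-8.75,0.75],\qquad y_i\in10i+[-5.75,3.75],\qquad x_i',y_i'\in10i+[0.25,9.75].$$

A window $[a,a+9.5]$ contains the focal interval whenever $a\le9Z\le a+1/2$, so it has probability at least $p$. By independence and a union bound, some outcome has all $(2N+2)^2$ pairs in $S$. Fix such an outcome.

If the chosen points lie in $L_1$ and $L_2$ respectively, the windows force $x_i,y_i$ to be ticks and $x_i',y_i'$ to be marks, all of index $i$. We prove this membership by induction. Condition 1 gives $x_0,x_0'\in L_1$.

Assume that $x_i,x_i'\in L_1$, and let $y\in\{y_i,y_i'\}$. By condition 2 for $x_i$, either $y\in L_2$, or $y$ is near 3 or 9. By condition 2 for $x_i'$, $y$ is near 0, 1, 4 or 5. So $y\in L_2$.

Next let $i<N$ and $x\in\{x_{i+1},x_{i+1}'\}$. By condition 2 for $y_i$, either $x\in L_1$, or $x$ is near 6 or 7. By condition 2 for $y_i'$, $x$ is near 0, 1, 4 or 5. So $x\in L_1$.

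The marks $x_i'$ and $y_i'$ thus define two colourings of $\{0,\dots,N\}$. Condition 3 for the added link makes them equal, and condition 3 for the other links makes them valid. □

*Proof (of Theorem 3).* We use two standard facts.

- **(F1)** A family of $K$ affine functions on $\mathbb R^d$ has at most $(2K+1)^d$ sign vectors.
- **(F2)** Suppose that a Borel-parametrised class of $[0,1]$-valued functions has at most $\Pi$ restrictions to any $k$ points. With probability at least $1-\delta$, all its empirical means on $k$ i.i.d. points are within $O(\sqrt{\ln(2\Pi/\delta)/k})$ of their expectations [21, Ch. 26].

Membership in $S$ is decided by a binary tree of affine tests of depth $H$. It is thus determined by the signs of at most $2^H$ affine functions, and the same holds for the complement.

For laws $\mu_i$ on $(0,1)$, let $V(\mu_1,\dots,\mu_n)$ be the supremum of $\mathbb P(\mathbf X\in S)$ over independent pairs $(U_i,X_i)$ with $U_i\sim\mu_i$ and $X_i\in I_i(U_i)$. For uniform laws this is $ub$. We replace them, one at a time, by the empirical laws $\hat\mu_i$ of the $u_{ij}$. Put $\eta=\varepsilon/(6n)$, fix $i$, and write coordinate $i$ first.

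Let $\nu$ be any law of the other coordinates. By (F1) with $d=1$ and (F2), there is a tuple $\mathbf y$ of $t=\tilde O(H/\eta^2)$ points of $\mathbb R^{n-1}$ such that

$$h_{\mathbf y}(x)=\frac1t\sum_{r=1}^t\mathbf 1_S(x,y_r)$$

is within $\eta$ of $\nu\{y:(x,y)\in S\}$ for every $x$. Put $G_{\mathbf y}(u)=\max_{x\in I_i(u)}h_{\mathbf y}(x)$. Since $h_{\mathbf y}$ has finitely many pieces, a maximiser can be chosen measurably. For every $\mu_i$, the best value against $\nu$ is therefore within $\eta$ of $\int G_{\mathbf y}\,d\mu_i$.

Each affine test, evaluated at $(x,y_r)$, either does not involve $x$ or has a root in $x$ that is affine in $\mathbf y$. The values of $G_{\mathbf y}$ at $k$ given points are determined by the signs of the former tests and by the ordering of these roots and the $2k$ interval endpoints. This involves at most $(t2^H+2k)^2$ affine functions of $\mathbf y$.

By (F1), the class $\{G_{\mathbf y}\}$ has $\ln\Pi=O(tn(H+\log(tk)))$. By (F2), some $k=\tilde O(tnH/\eta^2)$ ensures that, with probability at least $1-\delta/(2n)$, all the integrals $\int G_{\mathbf y}$ change by at most $\eta$ when the uniform law is replaced by $\hat\mu_i$. On this event the replacement changes $V$ by at most $3\eta$, whatever the other laws are. Hence, with probability at least $1-\delta/2$,

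$$|V(\hat\mu_1,\dots,\hat\mu_n)-ub|\le\varepsilon/2.$$

By multilinearity, $V(\hat\mu_1,\dots,\hat\mu_n)$ is the maximum, over $x_{ij}\in I_i(u_{ij})$, of the average of $\mathbf 1_S(x_{1,\tau_1},\dots,x_{n,\tau_n})$ over all $\tau\in[k]^n$. By (F1), these functions of $\tau$ have at most $(2s2^H+1)^{nk}$ restrictions to $s$ points. By (F2), the stated $s$ approximates all the averages within $\varepsilon/2$, with probability at least $1-\delta/2$. □

*Proof (of Corollary 2).* Suppose that every bounding CDF moves by at most $\eta$ in $\|\cdot\|_\infty$. Clipping an admissible CDF into the new p-box moves it by at most $\eta$. An axis-parallel line meets $S$ in at most $2^H$ intervals, and the probability of each changes by at most $2\eta$. Replacing one input at a time, we see that $ub$ changes by at most $n2^{H+1}\eta$.

We may therefore replace the bounding CDFs by step functions with $2^b$ equal jumps at rational points, where $b=H+O(\log(2n/\varepsilon))$. Each jump point is computable in polynomial time, and Algorithm 1 then reads only $b$ bits of each $u_{ij}$.

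Whether its output is at least $r/s$ is expressed by an existential formula of linear arithmetic of polynomial size. This question is in NP, so it reduces to deterministic ReLU verification [16,20]. Binary search on $r$ finds the output. □

## B Precision of grids under unknown dependence

We prove Theorem 4. Every copula induces a feasible distribution on cubes, so $ub\le v_L$. For the other inequality, we smooth an optimal grid solution inside the polytopes. The scale is chosen by an entropy pigeonhole argument in the spirit of [23].

**Setting.** Draw a cube from an optimal solution, and let $\mathbf U$ be uniform in it. Then $\mathbf U$ has uniform marginals. If the closed cube meets $S$, choose $J\in[M]$ and a point $\mathbf W\in P_J$ in the closed cube, both as functions of the cube. Otherwise put $J=0$ and $P_0=[0,1]^n$, and let $\mathbf W$ be the centre of the cube. Thus $\mathbb P(J\ne0)=v_L$.

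For each $j$ and $i$, choose a segment in $P_j$ along which coordinate $i$ varies by at least $2^{-b}$. Let $\mathbf Z_j\in P_j$ be the average of $n$ independent uniform points on these segments, independent of everything else. Translating a coordinate of $\mathbf Z_j$ by $a$ changes its law by at most $n2^b|a|$ in total variation.

**Choice of scale.** Put

$$\gamma=\frac{\varepsilon}{4n},\qquad B=\Big\lceil\log_2\frac{n2^b}{\gamma^2}\Big\rceil,\qquad T=\Big\lceil\frac{nb}{\gamma^2}\Big\rceil.$$

For a suitable $C$ we have $L\ge BT$. Let $D_{i,h}$ be the first $hB$ binary digits of $U_i$. The chain rule for mutual information gives

$$\sum_{h<T}\sum_{i=1}^n I(J;D_{i,h+1}\mid D_{i,h})\le n\ln(M+1)\le nb.$$

Fix $h<T$ for which the inner sum is at most $\gamma^2$.

Let $U_i^-$ and $U_i^+$ be obtained from $U_i$ by replacing all digits after positions $hB$ and $(h+1)B$, respectively, with fresh uniform digits. The digits of $U_i$ are independent and uniform. So the $i$-th term of the inner sum is the relative entropy of $(J,U_i^+)$ with respect to $(J,U_i^-)$. By Pinsker's inequality, these two laws are within $\gamma$ in total variation.

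**Smoothing.** Put $\Delta=2^{-hB}$, $\eta=\gamma\Delta$ and

$$\mathbf W'=(1-\eta)\mathbf W+\eta\mathbf Z_J.$$

By convexity, $\mathbf W'\in P_J$. We compare $W_i'$ with a uniform variable in three steps, measuring each in total variation.

1. Replace $W_i$ by $U_i^+$. They differ by at most $\Delta2^{-B}$. Conditioning on everything except the $\mathbf Z_j$, the change is at most $n2^b\Delta2^{-B}/\eta\le\gamma$.
2. Replace $U_i^+$ by $U_i^-$. By the choice of $h$, the change is at most $\gamma$.
3. Replace $(1-\eta)U_i^-+\eta Z_{J,i}$ by $U_i^-$. Given $J$, $\mathbf Z_J$ and $D_{i,h}$, both variables are uniform on intervals. The longer interval has length $\Delta$, and corresponding endpoints differ by at most $\eta$. The change is at most $2\eta/\Delta=2\gamma$.

Since $U_i^-$ is uniform on $[0,1]$, each marginal of $\mathbf W'$ is within $4\gamma$ of uniform. Applying a maximal coupling to each coordinate, we obtain a vector with exactly uniform marginals that differs from $\mathbf W'$ with probability at most $4n\gamma=\varepsilon$. It lies in $S$ with probability at least $v_L-\varepsilon$. □
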